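# Triply Robust Estimation at Almost Every Policy: Covariate Averaging Beyond the $n^{-4/5}r_n^{2/5}$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Namkoong, Scheinfeld, Xu and Zheng evaluate a deterministic policy for a continuous treatment with mean-squared error $O(n^{-4/5}r_n^{2/5})$, where $r_n$ is the curvature of the nuisance error. We show that this rate binds only on a thin set of policies. Add to any policy an affine function of $k$ covariate features that have a bounded density. Averaged over the coefficients, the minimax mean-squared error is of order

$$b_n^2+n^{-\frac{4+k}{5+k}}\,r_n^{\frac{2}{5+k}},$$

where $b_n$ is the usual product-of-errors bias, which vanishes for a known propensity. The gain is polynomial. It requires no smoothness in the covariates, no third derivative, and no decay of $r_n$. We obtain matching bounds for arbitrary feature distributions, treatment dimensions and integer smoothness orders. Apart from the product bias, a single estimator attains the earlier rate at every policy up to a logarithm, and is polynomially faster outside a set of coefficients of Hausdorff dimension at most one. For each intermediate rate we find the exact minimax dimension of the exceptional set.

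## 1 Introduction

A firm that considers a new pricing rule must forecast its revenue from records in which the proposed prices were almost never charged exactly. Dosing rules raise the same difficulty. The standard remedy borrows outcomes from nearby treatments through a kernel. With two derivatives in the treatment, it gives mean-squared error (MSE) of order $n^{-4/5}$ [Kennedy et al., 2017, Kallus and Zhou, 2018, Colangelo and Lee, 2020, Kallus and Uehara, 2020].

Namkoong, Scheinfeld, Xu and Zheng (henceforth NSXZ) observe that the smoothing bias can be charged to the curvature of the nuisance error. If that curvature is $O(r_n)$, their main result, Theorem 4.5, gives the rate $n^{-4/5}r_n^{2/5}$. No estimator improves this rate when the data distribution is chosen adversarially for the policy at hand. We ask for how many policies a single distribution can be that hard. The answer is very few.

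The reason is that smoothing bias oscillates in the treatment on the scale of the bandwidth $h$. Under a typical personalized rule, customers whose features differ by more than $h$ meet these oscillations at unrelated phases. With $k$ features there are about $h^{-k}$ such groups of customers, and their biases add in quadrature. The total bias therefore falls from $r_nh^2$ to $r_nh^{2+k/2}$. To collect this gain one must use a high-order kernel, although only two derivatives are assumed.

Our first contribution is a finite-sample inequality that makes this cancellation precise. It allows any covariate distribution and bandwidths that vary with the covariates.

Our second contribution is the minimax risk averaged over policies (Theorem 4.4). A parameter $\sigma$ sets the size of the policy family. At $\sigma=0$ the theorem returns the NSXZ rate, and at $\sigma=1$ it returns the rate in the abstract. With a known propensity and five features of bounded joint density, the rate beats $n^{-4/5}$ even if the regression function is only bounded and measurable.

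Our third contribution concerns individual policies. For a scalar treatment and a known propensity, the policies with MSE exponent at most $(4+\tau)/(5+\tau)$ form a set of dimension at most $1+\tau$, for $0\le\tau<k$. No estimator guarantees a smaller dimension (Theorems 5.1 and 5.2).

**Organization.** Section 2 fixes notation. Section 3 gives the estimator and the averaging inequality. Section 4 states the minimax theorem and compares it with earlier work. Section 5 treats individual policies and pricing examples, and Section 6 concludes. Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Problem setting

The data are $n$ independent copies of $(X,A,Y)$, with $A\in\mathbb R^d$ and $X$ in a measurable space $\mathcal X$. Let $m_0(a,x)=\mathbb E[Y\mid A=a,X=x]$, and let $f_0(a\mid x)$ be the treatment density.

Fix a base policy $\theta:\mathcal X\to\mathbb R^d$ and features $\phi:\mathcal X\to[0,1)^k$, with $k\geq1$. Both need only be measurable. For $\beta=(\beta_0,\beta_1)\in\mathbb R^d\times\mathbb R^{d\times k}$, define

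$$u_\beta(x)=\beta_0+\beta_1\phi(x),\qquad \theta_\beta=\theta+u_\beta,\qquad V(\beta)=\mathbb E\,m_0(\theta_\beta(X),X).$$

The coefficients range over $[-\sigma,\sigma]^D$, where $D=(k+1)d$ and $0\le\sigma\le1$. We write $\mathbb E_\beta$ for the uniform average over this cube. An estimator $T$ is a measurable function of the data and $\beta$, and

$$\mathrm{MSE}(T;\beta)=\mathbb E\{T(\beta)-V(\beta)\}^2.$$

The target is always the value of the deterministic policy $\theta_\beta$. Only the squared error is averaged over $\beta$.

As in NSXZ, the fits $\hat m,\hat f$ come from an auxiliary sample and are treated as fixed. For offsets $u$ in the window $\mathcal U=[-k-3,k+3]^d$, put

$$\Delta(u,x)=(\hat m-m_0)(\theta(x)+u,x),\qquad \delta(u,x)=1-\frac{f_0}{\hat f}(\theta(x)+u\mid x),\qquad g=\Delta(1-\delta).$$

The width of the window is a choice of units for the treatment. The product bias is

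$$B_0(\beta)=\mathbb E[(\Delta\delta)(u_\beta(X),X)].$$

### 2.2 Pricing examples

**Example 2.1 (Personalized adjustments).** Let $\theta$ be the current pricing rule, and let $\phi$ record tenure, past spending and browsing intensity. Then $\theta_\beta$ adds a discount or surcharge that is linear in these attributes.

**Example 2.2 (Network pricing rules).** Let $\phi$ be the last hidden layer of a network that prices $d$ products. Then $\beta$ perturbs its output layer. Such features may concentrate on a lower-dimensional set, which is one reason to allow arbitrary feature distributions.

## 3 The Estimator

### 3.1 Estimator and basic comparison

Bandwidths take values in $\mathcal H=\{1,\frac12,\frac14,\dots\}$. The *cells of scale $h$* are the cubes $(h/\sigma)(j+[0,1)^k)$, $j\in\mathbb Z^k$, that meet $[0,1)^k$. When $h\ge\sigma$, including the case $\sigma=0$, there is a single cell containing all feature values. Let $p_h(x)$ be the probability that $\phi(X)$ lies in the same scale-$h$ cell as $\phi(x)$.

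A bandwidth rule $h(\cdot)$ is *admissible* if finitely many disjoint cells cover $[0,1)^k$ and $h(x)$ is the scale of the one containing $\phi(x)$. Constant rules are admissible. With $K_h(u)=h^{-d}K(u/h)$, define

$$\hat V_h(\beta)=\frac1n\sum_{i=1}^n\left[\hat m(\theta_\beta(X_i),X_i)+\frac{K_{h(X_i)}(A_i-\theta_\beta(X_i))}{\hat f(A_i\mid X_i)}\{Y_i-\hat m(A_i,X_i)\}\right].\tag{3.1}$$

For a constant bandwidth and a second-order kernel, this is the NSXZ estimator, whose form goes back to Kallus and Zhou [2018]. We change the order of the kernel and the bandwidth rule.

### 3.2 Bias identity and an averaging inequality

For an even kernel, conditioning on $(A,X)$ gives

$$\mathbb E\hat V_h(\beta)-V(\beta)=B_0(\beta)+S_h(\beta),\qquad S_h(\beta)=\mathbb E\big[(g-K_{h(X)}*g)(u_\beta(X),X)\big],\tag{3.2}$$

where convolution acts on $u$. The next result controls the smoothing bias $S_h$.

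**Theorem 3.1 (Cell biases add in quadrature).** *Let $\sigma>0$, and let $s\ge0$ and $J\ge s+k/2$ be integers. Let $L$ be a finite signed measure on $[-1,1]^d$ that integrates all polynomials of degree below $J$ to zero. Let $g$ be bounded and measurable, and $C^s$ in $u$ if $s\geq1$. Put*

$$(L_h*g)(u,x)=\int g(u-hv,x)\,L(dv),\qquad R(x)^2=\sigma^{-d}\int_{\sigma\mathcal U}|\nabla_u^sg(u,x)|^2du.$$

*For every admissible rule with $h(\cdot)\le\sigma$,*

$$\mathbb E_\beta\Big(\mathbb E\big[(L_{h(X)}*g)(u_\beta(X),X)\big]\Big)^2\le C\,\mathbb E\big[R(X)^2\,h(X)^{2s}\,p_{h(X)}(X)\big],$$

*where $C$ depends only on $d,k,s,J$ and $L$.*

The factor $p_h$ is the gain over the usual bias bound. No regularity of $g$ in $x$ is required.

## 4 Theoretical Properties

### 4.1 Identification and kernels

Fix an integer $s\ge0$. The curvature case is $s=2$.

**Assumption 4.1.** Treatment is unconfounded given $X$. There is a constant $M\ge9$ such that, whenever $a-\theta(x)\in\mathcal U$:

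(a) $|\hat m(a,x)|\le1$ and $\mathbb E[Y^2\mid A=a,X=x]\le M$;

(b) $\hat f(a\mid x)$ and $f_0(a\mid x)/\hat f(a\mid x)$ lie in $[1/M,M]$.

**Assumption 4.2 (Kernel).** $K$ is smooth, even and supported in $[-1,1]^d$, and it integrates to one. Its moments of orders $1,\dots,J-1$ vanish, where $J\ge s+k/2$.

For given fits and a given covariate distribution, let $\mathcal P(r,b)$ be the set of laws that satisfy Assumption 4.1 and

$$\sup_{u\in\mathcal U,\,x}|\nabla_u^sg(u,x)|\le r,\qquad \mathbb E_\beta B_0(\beta)^2\le b^2.\tag{4.1}$$

For $s\ge1$ we take $g$ to be $C^s$ in $u$. Constants below depend only on $d,k,s,M,K$, and on the bound for the feature density when one is assumed.

### 4.2 Finite-sample bias and variance

**Theorem 4.3 (Average risk).** *Under Assumption 4.2, for every law in $\mathcal P(r,b)$ and every admissible rule,*

$$\mathbb E_\beta\,\mathrm{MSE}(\hat V_h;\beta)\le C\left\{b^2+\mathbb E\left[r^2h(X)^{2s}p_{h(X)}(X)+\frac1{n\,h(X)^d}\right]\right\}.$$

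### 4.3 The minimax rate

Balancing the two terms at each $x$ leads to

$$z_h(x)=nr^2h^{2s+d}p_h(x),\qquad h_*(x)=\max\{h\in\mathcal H:z_h(x)\le1\},\qquad \Psi_n=\mathbb E\frac1{n\,h_*(X)^d}.$$

**Theorem 4.4 (Main theorem).** *Let $n^{-1/2}<r\le1$ and $b,\sigma\in[0,1]$. Take any base policy, features and covariate distribution, and any fits obeying the bounds in Assumption 4.1. Define*

$$\mathfrak R_n=\inf_T\ \sup_{P\in\mathcal P(r,b)}\mathbb E_\beta\,\mathrm{MSE}(T;\beta).$$

*(a) $\mathfrak R_n\le C(b^2+\Psi_n)$. The bound is attained without knowing the covariate distribution.*

*(b) $\mathfrak R_n\ge c\Psi_n$, even if the propensity and the covariate distribution are known.*

*(c) Suppose that $s\ge1$, that the law of $X$ is atomless, and that $\hat f(\cdot\mid x)$ gives $\theta(x)+\mathcal U$ mass at most $2/3$ for every $x$. Then $\mathfrak R_n\asymp b^2+\Psi_n$.*

To express the rate as a power of $n$, write

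$$\rho_\tau(n,r)=n^{-\frac{2s+\tau}{2s+\tau+d}}\;r^{\frac{2d}{2s+\tau+d}}.$$

For $s=2$, the NSXZ rate is $\rho_0$ in every dimension $d$.

**Corollary 4.5 (Rates beyond $n^{-4/5}r^{2/5}$).** *In Theorem 4.4, suppose that $\phi(X)$ has a bounded density, and let $h_0=(nr^2)^{-1/(2s+d)}$. Then*

$$\Psi_n\asymp\rho_0(n,r)\,\min\{1,h_0/\sigma\}^{\frac{dk}{2s+k+d}},$$

*and a constant bandwidth attains the upper bound. For $\sigma=1$ the rate is $\rho_k(n,r)$. In particular, for $d=1$, $s=2$ and $\sigma=1$,*

$$\Psi_n\asymp n^{-\frac{4+k}{5+k}}\,r^{\frac2{5+k}}.$$

*For $\sigma=1$, the upper bound needs only $\mathbb E\int_{\mathcal U}|\nabla_u^sg(u,X)|^2du\le r^2$ in place of the supremum in (4.1).*

The full gain appears when $b^2\lesssim\Psi_n$. This holds for a known propensity, and also under the familiar product condition $b=O(n^{-1/2})$. Part (c) shows that a condition on $b$ cannot be avoided.

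### 4.4 Comparison with existing results

The table gives the MSE apart from the product bias, for $d=1$ and $s=2$.

| Result | Policies covered | Rate |
|---|---|---|
| Kallus and Zhou [2018], Kallus and Uehara [2020] | each policy | $n^{-4/5}$ |
| Kennedy et al. [2017], Colangelo and Lee [2020] | constant policies | $n^{-4/5}$ |
| NSXZ, Theorem 4.5 | each policy | $n^{-4/5}r^{2/5}$ |
| Corollary 4.5 | average over $[-1,1]^{k+1}$ | $n^{-\frac{4+k}{5+k}}r^{\frac2{5+k}}$ |
| Theorem 5.1 | each policy outside a set of dimension at most $1+\tau$ | $(n/\log n)^{-\frac{4+\tau}{5+\tau}}r^{\frac2{5+\tau}}$ |

A second-order kernel cannot achieve the last two rows. If $\hat f=f_0$, the noise has unit variance and $g=cru^2$, then its bias has order $rh^2$ and its variance has order $(nh)^{-1}$ at every policy.

**Relation to the NSXZ hypotheses.** NSXZ bound the signed average of $\partial_u^2g$ at the policy, and control an $O(h^3)$ remainder through third derivatives. We bound the size of the curvature on a window and use no third derivative, so the hypotheses are not nested. A direct comparison is still possible.

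Their remainder must be retained when $r_n$ is small. Take $\hat f=f_0$ and $g=h^3\chi_0(u/h)$, where the smooth bump $\chi_0$ equals one near zero and $\int K\chi_0\ne1$. Both of their leading bias terms vanish and third derivatives stay bounded, yet the bias has order $h^3$. At their bandwidth this exceeds $r_nh^2$ when $n^{-1/2}\ll r_n\ll n^{-1/7}$. Their stated hypotheses therefore support at best $n^{-6/7}$.

With bounded third derivatives of $g$ on the window and a bounded feature density, Theorem 4.3 at $s=3$ and $\sigma=1$ gives average risk $O(b^2+n^{-(6+k)/(7+k)})$. This needs no condition on $r_n$.

**Other related work.** Higher-order estimators reduce the nuisance term and aim at the one-dimensional regression rate $n^{-2s/(2s+1)}$ [Bonvini and Kennedy, 2022, Zhang et al., 2026]. Kim and Wang [2026] prove a lower bound of that order for the integrated error of a dose-response curve. There is no conflict with our results, because that curve is a one-dimensional family of policies. The closest policy-dependent analysis we know is Mou et al. [2023, Section 3.3.2]. They give an instance-dependent risk for deterministic policies under joint Sobolev smoothness in state and action, of order above half the total dimension.

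The analytic mechanism is classical. The map $\beta\mapsto V(\beta)$ is a Radon-type transform, and integration over hyperplanes in $\mathbb R^{k+1}$ gains $k/2$ derivatives in $L^2$ [Falconer, 1980, Natterer, 1986]. Velocity averaging rests on the same effect [Golse et al., 1988]. Our Fourier step follows the energy method of Kaufman [1968], and exceptional-set bounds of the kind used in Section 5 are familiar from projection theory [Peres and Schlag, 2000]. The averaged criterion is a form of smoothed analysis [Spielman and Teng, 2004]. What we add is the use of this mechanism in policy evaluation, its variable-bandwidth form for arbitrary feature laws, and the matching statistical lower bounds. Part (c) of Theorem 4.4 adapts the mixture arguments of Balakrishnan et al. [2023] and Jin and Syrgkanis [2025].

## 5 Extensions and pricing applications

### 5.1 From average risk to individual policies

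We choose the bandwidth by the method of Lepski [1990], in the interval form of Goldenshluger and Nemirovski [1997]. Let $n\ge100$ and $\mathcal H_n=\{h\in\mathcal H:nh^d\ge1\}$.

Form $\lceil16\log n\rceil$ disjoint blocks of the largest possible common size. For each constant $h\in\mathcal H_n$, let $T_h$ be the median of the blockwise estimates (3.1). Set

$$t_h=C_1\sqrt{\frac{\log n}{nh^d}},\qquad I_h=[T_h-2t_h,\ T_h+2t_h],$$

where $C_1$ is a large constant depending on $d,M,K$. Take the largest $h$ for which $\bigcap_{h'\in\mathcal H_n,\,h'\le h}I_{h'}$ is nonempty. Let $\tilde V(\beta)$ be the midpoint of that intersection, clipped to $[-\sqrt M,\sqrt M]$.

Once the kernel is fixed, this procedure needs neither $r$ nor the family to which the policy belongs.

**Theorem 5.1 (One estimator for all policies).** *Let $s\ge1$ and $\sigma=1$. Suppose Assumption 4.2 holds and $\phi(X)$ has a bounded density. Put $n'=n/\log n$. For $n'^{-1/2}\le r\le1$ and $P\in\mathcal P(r,b)$:*

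*(a) For every $\beta$, $\ \mathrm{MSE}(\tilde V;\beta)\le C\{B_0(\beta)^2+\rho_0(n',r)\}$.*

*(b) $\mathbb E_\beta\,\mathrm{MSE}(\tilde V;\beta)\le C\{b^2+\rho_k(n',r)\}$.*

*(c) Let $n$ run through the powers of two. Allow the fits to vary with $n$, subject to Assumption 4.1 and $\sup|\nabla_u^sg_n|\le r_n$, where $n^{-1/2+\kappa}\le r_n\le1$ for some $\kappa>0$. For each $\tau\in(0,k)$ there is a set $\mathcal E_\tau$ of Hausdorff dimension at most $D-k+\tau$ such that*

$$\mathrm{MSE}(\tilde V;\beta)=O\big(B_{0,n}(\beta)^2+\rho_\tau(n',r_n)\big)\qquad\text{for every }\beta\notin\mathcal E_\tau.$$

Other sample sizes in (c) are covered by updating the estimator only when the sample doubles. Each $\mathcal E_\tau$ is Lebesgue-null, so almost every policy attains all the rates with $\tau<k$. For $d=1$, the policies with no polynomial gain in the smoothing term lie in $\bigcap_{\tau>0}\mathcal E_\tau$, which has dimension at most one.

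### 5.2 The exact size of the exceptional set

For an estimator sequence $T=(T_n)$ and a fixed law $P$, define the exponent

$$\gamma_{T,P}(\beta)=\liminf_{n=2^j\to\infty}\frac{-\log\mathrm{MSE}(T_n;\beta)}{\log n}.$$

**Theorem 5.2 (Minimax dimension).** *Let $d=1$, $\sigma=1$ and $s\ge1$. Fix $r\in(0,1]$, fits obeying the bounds in Assumption 4.1, and a covariate distribution with bounded feature density. Let $\mathcal P^\circ$ consist of the laws in $\mathcal P(r,0)$ with $f_0=\hat f$. For every $\tau\in[0,k)$,*

$$\inf_T\ \sup_{P\in\mathcal P^\circ}\ \dim_H\left\{\beta:\gamma_{T,P}(\beta)\le\frac{2s+\tau}{2s+\tau+1}\right\}=1+\tau.$$

*The estimator $\tilde V$ attains the infimum for all $\tau$ simultaneously.*

### 5.3 Implications for pricing

Take $d=1$ and $s=2$.

**Example 1. Customer segments.** Let $\sigma=1$, and let $\phi(X)$ be uniform on a regular grid of $N$ points in $[0,1)^k$. Then $p_h\asymp\max\{h^k,1/N\}$, so

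$$\Psi_n\asymp n^{-4/5}\big(r/\sqrt N\big)^{2/5}+n^{-\frac{4+k}{5+k}}r^{\frac2{5+k}}.$$

Until the second term takes over, pricing $N$ segments has the same effect as dividing the curvature error by $\sqrt N$.

**Example 2. Small perturbations of a rule.** Suppose the features have a bounded density and a firm perturbs its coefficients once, at random, by at most $\sigma$. Corollary 4.5 shows that $\Psi_n=o(n^{-4/5}r^{2/5})$ exactly when $\sigma(nr^2)^{1/5}\to\infty$. For fixed $r$, a vanishing perturbation is enough.

## 6 Conclusion and Future Directions

The rate $n^{-4/5}r_n^{2/5}$ describes the hardest policy for a given distribution. Among affine adjustments in $k$ continuous features, the policies that force it form a set of dimension at most one. On average over policies, each feature is worth half a derivative in the treatment.

These results do not improve the worst case at a prespecified policy, which Theorem 4.4 at $\sigma=0$ shows to be impossible. They also give no faster guarantee at the optimal policy, which depends on $m_0$ and may be exceptional. It remains open when the randomness of a policy-learning algorithm is enough to avoid the exceptional set.

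## A Appendix

### A.1 Notation

Throughout, $\chi:\mathbb R^d\to[0,1]$ is smooth, equals one on $[-k-2,k+2]^d$, and is supported in the interior of $\mathcal U$. A cell $Q$ has scale $h_Q$ and probability $p_Q$, and $x\in Q$ means $\phi(x)\in Q$. Sums over bandwidths run over $\mathcal H$. Cells are nested, so

$$z_{2h}(x)\ge2^{2s+d}z_h(x).\tag{A.1}$$

### A.2 Proofs for Sections 3 and 4

#### A.2.1 The averaging inequality

*Proof of Theorem 3.1.* Discard cells of probability zero. We may assume $\mathbb ER(X)^2<\infty$, since otherwise the right side is infinite.

*Step 1: localization.* Let $P_x$ be the polynomial of degree below $s$ for which all derivatives of $g(\cdot,x)-P_x$ of order below $s$ have mean zero on $\sigma\mathcal U$. For $s=0$, set $P_x=0$. Repeated use of Poincaré's inequality gives

$$\|\nabla^j(g-P_x)\|_{L^2(\sigma\mathcal U)}\le C\sigma^{s-j+d/2}R(x),\qquad 0\le j\le s.$$

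Define $\psi(u,x)=\chi(u/\sigma)\{g(u,x)-P_x(u)\}$, extended by zero to $\mathbb R^d$. By the Leibniz rule,

$$\|\nabla^s\psi(\cdot,x)\|_2^2\le C\sigma^dR(x)^2.\tag{A.2}$$

We have $|u_\beta|_\infty\le(k+1)\sigma$ and $h\le\sigma$, and $L$ annihilates $P_x$. Hence, for $\beta\in[-\sigma,\sigma]^D$, the inner expectation in the theorem equals

$$G(\beta)=\mathbb E\big[(L_{h(X)}*\psi)(\beta_0+\beta_1\phi(X),X)\big].$$

We use this formula to define $G$ on $\mathbb R^D$.

*Step 2: Fourier transform in the intercept.* Let $\mathcal F$ denote the Fourier transform in $u$, and put $F(\xi,x)=\mathcal FL(h(x)\xi)\,\mathcal F\psi(\xi,x)$. The transform of $G$ in $\beta_0$ is $\mathbb E[F(\xi,X)e^{i\xi^\top\beta_1\phi(X)}]$.

The uniform density of $\beta_1$ is at most a constant times the density of a matrix with independent $N(0,\sigma^2)$ entries. For such a matrix, $\xi^\top\beta_1y\sim N(0,\sigma^2|\xi|^2|y|^2)$. Extend the $\beta_0$ integral to $\mathbb R^d$ and apply Plancherel's identity. With $X'$ an independent copy of $X$, this gives

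$$\mathbb E_\beta G^2\le C\sigma^{-d}\int\mathbb E\Big[F(\xi,X)\overline{F(\xi,X')}\,\Gamma(\phi(X)-\phi(X'))\Big]d\xi,\tag{A.3}$$

where $\Gamma(y)=e^{-\lambda^2|y|^2/2}$ and $\lambda=\sigma|\xi|$.

*Step 3: a weighted Schur test.* Fix $\xi\ne0$. For each cell of the partition put $w_Q=\min\{1,h_Q|\xi|\}^k$, and let $\nu(x)=p_Q/w_Q$ for $x\in Q$. We claim that, for every $y$,

$$\mathbb E\frac{\Gamma(y-\phi(X'))}{\nu(X')}\le\sum_Qw_Q\sup_{y'\in Q}\Gamma(y-y')\le C.\tag{A.4}$$

The first inequality is immediate. For the second, let $y_Q$ be the point of $\overline Q$ nearest to $y$. Choose a subcube $Q'\subset\overline Q$ of side $\min\{h_Q/\sigma,1/\lambda\}$ that contains $y_Q$. Its volume is $\lambda^{-k}w_Q$. For $y'\in Q'$ we have $|y-y'|^2\le2|y-y_Q|^2+2k/\lambda^2$, so

$$w_Q\,\Gamma(y-y_Q)\le e^{k/2}\lambda^k\int_{Q'}e^{-\lambda^2|y-y'|^2/4}dy'.$$

The subcubes have disjoint interiors, and summing proves (A.4).

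Write $F',\nu'$ for the values at $X'$. We have $2|FF'|\le|F|^2\nu/\nu'+|F'|^2\nu'/\nu$. By symmetry and (A.4), the integrand in (A.3) is therefore at most $C\,\mathbb E[|F(\xi,X)|^2\nu(X)]$.

The vanishing moments give $|\mathcal FL(h\xi)|\le C\min\{1,h|\xi|\}^J$. Since $2J-k\ge2s$,

$$|F(\xi,x)|^2\nu(x)\le C\,p_{h(x)}(x)\,h(x)^{2s}\,|\xi|^{2s}|\mathcal F\psi(\xi,x)|^2.$$

Integrating in $\xi$ and applying Plancherel's identity and (A.2) completes the proof. ∎

#### A.2.2 Bias and variance

*Proof of Theorem 4.3.* By Assumption 4.1, each summand in (3.1) has second moment at most

$$C+C\,\mathbb E\int K_{h(X)}(u)^2du\le C\,\mathbb E\,h(X)^{-d}.$$

This bounds the variance for every $\beta$. By (3.2), the squared bias is at most $2B_0^2+2S_h^2$.

If $h(\cdot)\le\sigma$, apply Theorem 3.1 with $L$ equal to the unit mass at zero minus $K(v)\,dv$, and use $R\le Cr$. Otherwise the partition has one cell, so $h$ is constant and $p_h=1$. Taylor's theorem then gives $|S_h|\le Crh^s$. ∎

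#### A.2.3 The minimax upper bound

*Proof of Theorem 4.4(a).* If $h_*(x)=h$, then $h_*$ equals $h$ on the whole scale-$h$ cell of $x$. Also $h_*$ is bounded below. Thus $h_*$ is admissible. Since $r^2h^{2s}p_h=z_h/(nh^d)$ and $z_{h_*}\le1$, Theorem 4.3 gives the bound $C(b^2+\Psi_n)$.

To avoid using $p_h$, choose the bandwidths from one half of the sample and evaluate (3.1) on the other. Reducing $n$ can only increase $h_*$, so $\Psi_{\lfloor n/2\rfloor}\le3\Psi_n$. We may therefore argue as if each half had size $n$.

Let $N_h(x)\sim\mathrm{Bin}(n,p_h(x))$ be the first-half count in the scale-$h$ cell of $x$. Put $\ell_h=r^{-2}h^{-2s-d}\ge1$, so that $z_h=np_h/\ell_h$. The rule

$$\hat h(x)=\max\{h\in\mathcal H:N_h(x)\le\ell_h\}$$

is admissible for the same reason as $h_*$. Apply Theorem 4.3 conditionally on the first half. It then suffices to show, for each fixed $x$, that

$$\mathbb E\big[(1+z_{\hat h})\hat h^{-d}\big]\le Ch_*^{-d}.\tag{A.5}$$

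Take $h=2^{-j}h_*$ with $j\ge0$. If $\hat h<h$, then $N_h>\ell_h\ge1$, and so $N_h(N_h-1)>\ell_h^2/2$. Markov's inequality and (A.1) give

$$\Pr(\hat h<h)\le2z_h^2\le2\cdot4^{-jd}.$$

Summing over $j$ yields $\mathbb E\hat h^{-d}\le Ch_*^{-d}$. This handles the event $z_{\hat h}\le2$.

If $z_h>2$, then $h>h_*$, and Chebyshev's inequality gives

$$\Pr(\hat h=h)\le\Pr(N_h\le np_h/2)\le\frac4{np_h}\le\frac4{z_h}.$$

These scales contribute at most $6\sum_{h>h_*}h^{-d}\le Ch_*^{-d}$. This proves (A.5). ∎

#### A.2.4 The minimax lower bounds

We use the van Trees inequality in the following form [Gill and Levit, 1995]. Let $\omega$ have finitely many independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Consider a Gaussian regression whose mean and target $V$ are affine in $\omega$. If $I(v)$ is the Fisher information of the sample in direction $v$, then every estimator has Bayes risk at least

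$$\frac{(\partial_vV)^2}{I(v)+\pi^2|v|^2}.$$

*Proof of Theorem 4.4(b).* We construct one prior that is hard for all policies at once. Take $f_0=\hat f$, so that $g=\Delta$ and $B_0=0$. Let $Y=m_0(A,X)+N(0,1)$, with $m_0=\hat m-\Delta_\omega$ on the window and $m_0=0$ elsewhere.

Call a cell *heavy* if $nr^2h_Q^{2s+d}p_Q>1$. Cells of different scales are counted separately. There are finitely many heavy cells, and those containing $x$ are exactly the ones of scale $h>h_*(x)$. Define

$$\Delta_\omega(u,x)=\sum_{Q\text{ heavy}}\alpha_Q\mathbf 1\{x\in Q\}\sum_{i\in\mathbb Z^d:\,h_Qi\in\mathcal U}\omega_{Q,i}\,\chi(u/h_Q-i),\qquad \alpha_Q=\frac{c_0}{\sqrt{nh_Q^dp_Q}}.$$

The translates of $\chi$ have bounded overlap. Hence, by (A.1),

$$|\Delta_\omega|+|\nabla^s\Delta_\omega|\le Cc_0r\sum_{h>h_*(x)}z_h(x)^{-1/2}\le C'c_0r.$$

For small $c_0$, every $\omega$ with coordinates in $[-1,1]$ therefore gives a law in $\mathcal P(r,0)$.

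Fix $\beta$. On a cell $Q$, each coordinate of $u_\beta$ varies by at most $kh_Q$. So there is an index $i_Q$ with $\chi(u_\beta(x)/h_Q-i_Q)=1$ for all $x\in Q$. It follows that $\partial V(\beta)/\partial\omega_{Q,i_Q}=-\alpha_Qp_Q$.

Let $v$ have entry $\alpha_Qp_Q$ at each $(Q,i_Q)$ and zero elsewhere. Then

$$|\partial_vV|=|v|^2=\Sigma,\qquad \Sigma:=c_0^2\,\mathbb E\sum_{h>h_*(X)}\frac1{nh^d}.$$

Moreover,

$$\partial_v\Delta_\omega(u,x)=\sum_{\text{heavy }Q\ni x}\frac{c_0^2}{nh_Q^d}\,\chi(u/h_Q-i_Q).$$

Using $\hat f\le M$, the triangle inequality in $L^2(du)$, and the fact that the sums are geometric, we obtain

$$I(v)\le Cn\,\mathbb E\Big(\sum_{h>h_*(X)}\frac{c_0^2}{nh^{d/2}}\Big)^2\le C\Sigma.$$

The Bayes risk at $\beta$ is thus at least $c\Sigma$.

Since $z_1=nr^2>1$, we have $h_*<1$ everywhere. The term $h=2h_*(X)$ then gives $\Sigma\ge c_0^22^{-d}\Psi_n$. The prior does not depend on $\beta$, so averaging over $\beta$ finishes the proof. ∎

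*Proof of Theorem 4.4(c).* It remains to show that $\mathfrak R_n\ge cb^2$. Split $\mathcal X$ into $N$ pairs of sets, each set having probability $1/(2N)$. Draw one independent fair sign per pair. Let $\zeta(x)$ equal that sign on the first set and its negative on the second, so that $\mathbb E\zeta(X)=0$ for every draw.

For $\iota=\pm1$, define on the window

$$\delta=\zeta b/2,\qquad \Delta=\iota(\zeta+b/2),$$

and let $Y\in\{-3,3\}$ have mean $\hat m-\Delta$. Off the window, set $Y=0$ and rescale $\hat f$ so that $f_0$ has total mass one. The mass condition makes this possible.

Then $g=\iota\zeta(1-b^2/4)$ is constant in $u$ and $B_0=\iota b/2$. These laws therefore lie in $\mathcal P(r,b)$. Their values are

$$V(\beta)=\mathbb E\,\hat m(\theta_\beta(X),X)-\iota b/2.$$

Given $X$, the density of $(A,Y=\pm3)$ on the window is $\frac12\hat f\{(1-\delta)(1\pm\hat m/3)\mp g/3\}$. Its average over $\zeta=\pm1$ does not depend on $\iota$, and neither does the law off the window.

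With probability at least $1-n^2/N$, the observations fall in distinct pairs, and their signs are then independent. On that event the two mixtures coincide, while their targets differ by $b$. The Bayes risk is therefore at least $(1-n^2/N)b^2/4$ at every $\beta$. Let $N\to\infty$. ∎

#### A.2.5 Features with a bounded density

*Proof of Corollary 4.5.* The bandwidth $\bar h=h_0\max\{1,\sigma/h_0\}^{k/(2s+k+d)}\le1$ solves

$$nr^2h^{2s+d}\min\{1,h/\sigma\}^k=1.$$

The density bound gives $p_h\le C\min\{1,h/\sigma\}^k$. Hence $h_*\ge c\bar h$, and Theorem 4.3 gives average risk $C\{b^2+(n\bar h^d)^{-1}\}$ for a constant bandwidth of order $\bar h$.

Conversely, there are at most $2^k\max\{1,\sigma/h\}^k$ cells of scale $h$. So $p_h(X)\ge2^{-k-1}\min\{1,h/\sigma\}^k$ with probability at least $1/2$. Taking $h$ to be a large constant multiple of $\bar h$ shows that $\Pr(h_*(X)\le C\bar h)\ge1/2$. If that multiple exceeds one, this conclusion is trivial. Thus $\Psi_n\asymp(n\bar h^d)^{-1}$, which is the stated rate.

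For $\sigma=1$ and constant $h$, Theorem 3.1 gives

$$\mathbb E_\beta S_h^2\le Ch^{2s+k}\,\mathbb ER(X)^2.\tag{A.6}$$

This proves the last assertion. ∎

### A.3 Proofs for Section 5

#### A.3.1 Individual policies

*Proof of Theorem 5.1.* Put $\bar S_h(\beta)=\sup_{h'\in\mathcal H,\,h'\le h}|S_{h'}(\beta)|$. We first prove that, for every $\beta$,

$$\mathrm{MSE}(\tilde V;\beta)\le C\Big\{B_0(\beta)^2+\min_{h\in\mathcal H_n}\big(\bar S_h(\beta)^2+t_h^2\big)\Big\}.\tag{A.7}$$

For large $C_1$, Chebyshev's inequality shows that each block estimate is within $t_h$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $n^{-2}$. Thus, outside an event of probability at most $C/n$,

$$|T_h-V-B_0-S_h|\le t_h\qquad\text{for all }h\in\mathcal H_n.$$

Let $h^\circ$ be the largest $h\in\mathcal H_n$ with $\bar S_h\le t_h$. It exists for large $C_1$, because $g$ is bounded and $t_h\ge2^{-d/2}C_1$ at the smallest bandwidth.

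On the good event, $V+B_0\in I_h$ for every $h\le h^\circ$. The selected intersection therefore lies in $I_{h^\circ}$, and $|\tilde V-V|\le|B_0|+4t_{h^\circ}$.

If $h\le h^\circ$, then $t_{h^\circ}\le t_h$. If $h>h^\circ$, then $\bar S_h\ge\bar S_{2h^\circ}>2^{-d/2}t_{h^\circ}$. Because of clipping, the bad event adds at most $C/n$ to the MSE. This proves (A.7).

*Part (a).* Taylor's theorem gives $\bar S_h\le Crh^s$. Take $h\asymp(n'r^2)^{-1/(2s+d)}$ in (A.7).

*Part (b).* By (A.6),

$$\mathbb E_\beta\bar S_h^2\le\sum_{h'\le h}\mathbb E_\beta S_{h'}^2\le Cr^2h^{2s+k}.$$

Take $h\asymp(n'r^2)^{-1/(2s+k+d)}$ in (A.7).

*Part (c).* Fix $n$, and let

$$e_h(\beta)=S_h(\beta)-S_{h/2}(\beta)=\mathbb E[(L_h*g_n)(u_\beta(X),X)],\qquad L=K_{1/2}-K.$$

For a multi-index $j$, the function $h^{|j|}\partial_\beta^je_h$ has the same form. In it, $L$ is replaced by one of its derivatives and $g_n$ is multiplied by a monomial in $\phi$. Derivatives of $L$ still annihilate polynomials of degree below $J$, and the monomials are bounded by one. Theorem 3.1 therefore gives

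$$h^{2|j|}\int_{[-1,1]^D}|\partial^je_h|^2\le Cr_n^2h^{2s+k},\qquad |j|\le D.$$

Tile $[-1,1]^D$ by cubes $W$ of side $h$. The rescaled Sobolev inequality states that

$$\sup_W|e_h|^2\le Ch^{-D}\sum_{|j|\le D}h^{2|j|}\int_W|\partial^je_h|^2.$$

Call $W$ *bad* if $\sup_W|e_h|>r_nh^{s+\tau/2}$. Summing the last display over $W$ shows that at most $Ch^{-D_\tau}$ cubes are bad, where $D_\tau=D-k+\tau$.

For large $n$, choose $h_n\in\mathcal H_n$ of order $(n'r_n^2)^{-1/(2s+\tau+d)}$. Let $\mathcal B_n$ be the union of the bad cubes over all scales $h\le h_n$, and put $\mathcal E_\tau=\limsup_n\mathcal B_n$.

Since $S_h\to0$ as $h\to0$, we have $S_h=\sum_{h'\le h}e_{h'}$. Hence $\bar S_{h_n}\le Cr_nh_n^{s+\tau/2}$ outside $\mathcal B_n$, and (A.7) gives the stated rate outside $\mathcal E_\tau$.

For $t>D_\tau$, the $t$-th powers of the diameters of the cubes in $\mathcal B_n$ sum to at most $C_th_n^{t-D_\tau}$. The lower bound on $r_n$ makes $h_n$ decay polynomially, so these quantities are summable over $n=2^j$. Every tail of the sequence $(\mathcal B_n)$ covers $\mathcal E_\tau$. Its $t$-dimensional Hausdorff measure is therefore zero. ∎

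#### A.3.2 The minimax dimension

We use three facts from Falconer [2003, Chapters 4 and 7].

1. If $0<t<1$ and the integers $q_l$ increase fast enough, then $\{y\in[0,1]:\operatorname{dist}(y,q_l^{-1}\mathbb Z)\le q_l^{-1/t}\text{ for all }l\}$ has Hausdorff dimension at least $t$.
2. The Hausdorff dimension of a product is at least the sum of the dimensions.
3. A compact set of dimension above $t$ carries a probability measure under which every set of positive measure has dimension at least $t$. This follows from Frostman's lemma and the mass distribution principle.

*Proof of Theorem 5.2.* Write $\gamma_\tau=(2s+\tau)/(2s+\tau+1)$. On $\mathcal P^\circ$ we have $B_0=0$. Theorem 5.1(c) then shows that $\{\gamma_{\tilde V,P}\le\gamma_\tau\}\subset\mathcal E_{\tau'}$ for every $\tau'\in(\tau,k)$. This proves the upper bound. For the lower bound, fix any estimator sequence $T$.

*Step 1: a set of policies.* For $\tau>0$, let $F$ be the set in fact 1 with $t=\tau/k$ and $q_l\geq2^l$. Put

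$$h_l=q_l^{-k/\tau},\qquad \Lambda_l=(q_l^{-1}\mathbb Z\cap[0,1])^k.$$

For $\tau=0$, take $F=\{0\}$, $h_l=2^{-l}$ and $\Lambda_l=\{0\}$.

In both cases $h_l\le2^{-l}$ and $|\Lambda_l|\le2^kh_l^{-\tau}$. Every point of $F^k$ is within sup-distance $h_l$ of $\Lambda_l$. By fact 2, the compact set $E=[-1,1]\times F^k$ has dimension at least $1+\tau$.

*Step 2: a random law.* Use the Gaussian model of Section A.2.4, now with independent fair signs $\omega_{l,v,i}$ and

$$\Delta_\omega(u,x)=\sum_{l\geq1}\alpha_lW_l(u,\phi(x)),\qquad \alpha_l=\frac{c_0\,h_l^{s+\tau/2}}{\log^3(1/h_l)},$$

$$W_l(u,y)=\sum_{v\in\Lambda_l}\sum_{i\in\mathbb Z}\omega_{l,v,i}\,\chi\Big(\frac{u-v^\top y}{h_l}-i\Big).$$

For $j\le s$, the value of $h_l^j\partial_u^jW_l$ at a point is a sum of at most $Ch_l^{-\tau}$ bounded terms with independent signs. As a function on $\mathcal U\times[0,1]^k$, it has Lipschitz constant at most $Ch_l^{-\tau-1}$. Hoeffding's maximal inequality on a net of mesh $h_l^{\tau+1}$ gives

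$$\mathbb E_\omega\|h_l^j\partial_u^jW_l\|_\infty\le Ch_l^{-\tau/2}\sqrt{\log(1/h_l)}.$$

For small $c_0$, it follows that

$$\mathbb E_\omega\sum_l\alpha_l\max_{j\le s}\|\partial_u^jW_l\|_\infty\le Cc_0\sum_ll^{-5/2}\le r/4.$$

So the series and its first $s$ derivatives in $u$ converge uniformly almost surely. By Markov's inequality, the resulting law $P_\omega$ lies in $\mathcal P^\circ$ with probability at least $3/4$.

*Step 3: one sign is hard to learn.* Let $n_l$ be the power of two with $1\le n_l\alpha_l^2h_l<2$. Then $\alpha_l^2=n_l^{-\gamma_\tau+o(1)}$.

Fix $\beta\in E$. Choose $v\in\Lambda_l$ within $h_l$ of its slope, and let $i$ be an integer nearest to $\beta_0/h_l$. Along the policy $\theta_\beta$, the argument of the corresponding bump has absolute value at most $k+\frac12$, so the bump equals one.

Flipping $\omega_{l,v,i}$ thus changes $V(\beta)$ by $2\alpha_l$. The Kullback–Leibler divergence between the two $n_l$-sample laws is at most $Cn_l\alpha_l^2h_l\le2C$. By Le Cam's two-point bound, at least one of the two laws has $\mathrm{MSE}(T_{n_l};\beta)\ge c\alpha_l^2$.

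The flip preserves the distribution of $\omega$, so this inequality holds with probability at least $1/2$ for each $l$. By the reverse Fatou lemma, it holds for infinitely many $l$ with probability at least $1/2$. Therefore, for every $\beta\in E$,

$$\Pr_\omega\big(P_\omega\in\mathcal P^\circ\text{ and }\gamma_{T,P_\omega}(\beta)\le\gamma_\tau\big)\ge\tfrac14.$$

*Step 4: dimension.* Fix $t<1+\tau$ and take the measure on $E$ given by fact 3. By Fubini's theorem, there is a single $P_\omega\in\mathcal P^\circ$ for which $\{\beta:\gamma_{T,P_\omega}(\beta)\le\gamma_\tau\}$ has positive measure. This set has dimension at least $t$. Let $t\uparrow1+\tau$. ∎

## References

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

M. Bonvini and E. H. Kennedy. Fast convergence rates for dose-response estimation. arXiv:2207.11825, 2022; revised 2026.

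K. Colangelo and Y.-Y. Lee. Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036, 2020.

K. J. Falconer. Continuity properties of $k$-plane integrals and Besicovitch sets. *Mathematical Proceedings of the Cambridge Philosophical Society*, 87, 1980.

K. J. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*. Second edition, Wiley, 2003.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6, 1997.

F. Golse, P.-L. Lions, B. Perthame, and R. Sentis. Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis*, 76, 1988.

J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.

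N. Kallus and M. Uehara. Doubly robust off-policy value and gradient estimation for deterministic policies. arXiv:2006.03900, 2020.

N. Kallus and A. Zhou. Policy evaluation and optimization with continuous treatments. arXiv:1802.06037, 2018.

R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15, 1968.

E. H. Kennedy, Z. Ma, M. D. McHugh, and D. S. Small. Non-parametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society, Series B*, 79, 2017.

S.-J. Kim and K. Wang. Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410, 2026.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

W. Mou, P. Ding, M. J. Wainwright, and P. L. Bartlett. Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.

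H. Namkoong, I. Scheinfeld, Y. Xu, and S. Zheng. Triply robust estimation for continuous treatments: curvature-aware debiasing beyond the $n^{-4/5}$ barrier. Manuscript.

F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal*, 102, 2000.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

Y. Zhang, L. Liu, and Z. Zhang. Higher-order debiased estimators for general treatment models. arXiv:2606.01706, 2026.
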